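# A Sharp Roughness Threshold for Local Free Flight Trajectory Optimization in Random Vortex Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rough a random wind field may be before local optimality stops saying anything about the quality of a flight trajectory. The wind is a time-independent planar cascade of $n+1$ independent layers of vortices, in which vortices of diameter $r$ have speed of order $\sigma r^H$. Routes are graphs over the segment from origin to destination. The threshold is $H=3/4$. For $3/4<H<1$ and small $\sigma$, with probability at least $1-\sigma$ and for all $n$, every local optimum in a fixed strip is within $\sigma^{4/3}$ of the global optimum in $C^1$, and within $o(\sigma^2)$ in flight time. For $0<H<3/4$, which includes the Kolmogorov value $1/3$, local optimality becomes uninformative however weak the wind is. Almost surely, as $n\to\infty$, every route of slope at most one is a limit of local optima, and the time gained by repeatedly reoptimizing short pieces of such a route tends to zero.

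**Keywords and phrases** flight planning, free flight, Zermelo navigation, local minima, global optimization, random media, pinning

## 1 Introduction

The time-optimal route through a wind field is the solution of Zermelo's navigation problem [15]. Optimal control methods compute local optima of this problem very accurately, while graph search is global but coarse. Borndörfer, Danecker, and Weiser combine the two [2]. In [3] they show that local refinement of paths in a sufficiently dense graph reaches a nondegenerate global optimum. Later work analyzes the Newton stage [4] and an eikonal alternative to the graph stage [5].

The guarantees of [3, 4] concern one fixed wind and involve bounds on its derivatives. They leave open how much local optimality is worth in a wind with structure on many scales. The evidence in [3] points both ways: very sparse graphs suffice in the experiments, yet exponentially many local minima are expected. In the atmosphere, the energy spectrum decays like $k^{-3}$ at large scales but only like $k^{-5/3}$ below a few hundred kilometers [14], so wind derivatives grow with the resolution.

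We answer the question for a random cascade of vortices with Hölder exponent $H$, corresponding to a spectrum $k^{-2H-1}$. For $H>3/4$ and weak wind, all local optima in a fixed strip are almost globally optimal, uniformly in the resolution (Theorem 5). For $H<3/4$, local optima become dense among all routes of slope at most one as the resolution increases, and descent by short windows freezes at its starting point (Theorem 10). In an arbitrarily weak wind of this kind, a route that takes 40% longer than necessary can be locally optimal. The threshold spectrum $k^{-5/2}$ lies between the two atmospheric ranges.

The exponent can be guessed from the collective pinning heuristic of Larkin and Ovchinnikov [12]. Vortices of diameter $r$ and speed $a$ deflect a route by $r$ over the distance $ra^{-2/3}$. The same length underlies the $4/3$ law for front speeds [10, 13]. Such vortices should therefore sustain a curvature $a^{4/3}/r$. For $a=\sigma r^H$, this diverges at small scales exactly if $H<3/4$.

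The closest rigorous results that we know concern interfaces pinned by obstacles of a single size [7, 8]. From them we take the use of supersolutions as barriers. From the lattice model in [8] we take the idea of building a barrier step by step with a drift in its slope. In the continuous models of [7, 8], individual obstacles turn the interface. Here the effect is collective, and it must survive an unbounded number of faster, larger layers. Our martingale approximation is in the spirit of Kesten and Papanicolaou [11]. The converse direction needs a different argument, since it must cover all extremals, including exceptional ones.

## 2 Free Flight in a Vortex Cascade

### 2.1 Continuous Point of View: Extremals

Let the airspeed be $1$, the origin $(0,0)$, and the destination $(1,0)$. A *route* is the graph of a function $y\in X:=H^1_0(0,1)$. In a wind $|w|\le1/2$, the time per unit of $x$ at slope $m$ is the positive solution $f_0$ of $|e/f_0-w|=1$, where $e=(1,m)$:
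$$f_0(w,m)=\frac{-w\cdot e+\sqrt{(w\cdot e)^2+(1-|w|^2)|e|^2}}{1-|w|^2}.$$
To keep minimizers within the class of graphs, we penalize steep slopes. Let $f=f_0+\chi(m)$, where $\chi$ is smooth, even, and convex, vanishes on $[-2,2]$, and has $\chi''=1$ for $|m|\ge3$. Put
$$T(y)=\int_0^1 f\big(w(x,y),y'\big)\,dx. \tag{1}$$
A *local minimizer* minimizes $T$ among all routes in some uniform neighborhood. The local minimizers in our theorems have slope less than $2$, so $T$ is their true flight time. We write $\|y\|_{C^1}=\max(\|y\|_\infty,\|y'\|_\infty)$.

We have $c\le f_{mm}\le C$, $|f_{mw}|\le C$, and $|f_w|\le C(1+|m|)$. For a smooth wind with bounded derivatives, Tonelli's theory [6] shows that minimizers with given end points exist on every interval, and that local minimizers solve the Euler–Lagrange equation. Let $\mu(w,\cdot)$ be the inverse of $m\mapsto p=f_m(w,m)$, and let $A(w,p)=f_w(w,\mu(w,p))$. The equation then reads
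$$y'=\mu(w,p),\qquad p'=A(w,p)\cdot\partial_yw. \tag{2}$$
Its solutions are *extremals*, and $p$ is their *momentum*. Note that $c\le\mu_p\le C$, $|\mu_w|\le C$, and $|A|\le C(1+|p|)$. Differentiating $|e/f_0-w|=1$ with respect to $w$ in the direction $e$ gives
$$A\cdot e=-f_0^2. \tag{3}$$

### 2.2 Probabilistic Point of View: Layers of Vortices

Let $\psi\not\equiv0$ be smooth, radial, and supported in the open disc of radius $1/2$, and let $V=\nabla^\perp\psi$.

▶ **Definition 1.** *Let $0<H<1$ and $r_k=2^{-k}$. Let $\xi_{kij}$ be fair signs and $U_{ki}$ uniform in $[0,1]$, all independent. The vortex cascade of depth $n$ is $W_n=\sum_{k=0}^nw_k$, where*
$$w_k(z)=\sigma r_k^H\sum_{i,j\in\mathbb Z}\xi_{kij}\,V\big(z/r_k-(i+\tfrac12,\ j+U_{ki})\big).$$
*We require $0<\sigma\|V\|_\infty\le(1-2^{-H})/2$, so that $|W_n|\le1/2$.*

Layer $k$ consists of independent *columns* $[ir_k,(i+1)r_k]\times\mathbb R$. We write $T_n$ for (1) with $w=W_n$ and call the corresponding solutions of (2) *$n$-extremals*, with $W_{-1}=0$. Summing geometric series gives
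$$|D^iw_k|\le C\sigma r_k^{H-i}\ \ (0\le i\le4),\quad |D^iW_n|\le C\sigma r_n^{H-i}\ \ (i=1,2),\quad |W_n(z)-W_n(\hat z)|\le C\sigma|z-\hat z|^H. \tag{4}$$
The change of momentum on an interval $J$ is the sum of the *impulses*
$$I_k(J)=\int_JA(W_n,p)\cdot\partial_yw_k\,dx,\qquad 0\le k\le n.$$

We will use the Hoeffding–Azuma inequality [9]: a sum of $N$ martingale differences bounded by $b$ exceeds $tb\sqrt N$ in modulus with probability at most $2e^{-t^2/2}$.

### 2.3 Discrete-Continuous Point of View: Graph Search and Local Descent

Graph search is insensitive to the depth. Take a digraph that is $(h,l)$-dense in the sense of [3], with $h\le l\le1$, in a region containing an optimal route. Cut this route into pieces of length between $l/2$ and $l$, replace them by chords, and move their ends to nearby vertices. Chords are optimal in a constant wind. By (4), the resulting path has flight time at most $\min T_n+C(l^H+h/l)$, uniformly in $n$.

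Our model of the refinement stage is curve shortening in the manner of Birkhoff [1]. A *window* is a subinterval of $[0,1]$ of length at most $r_n^{1-H/3}$, so it may span many of the smallest vortices. A *local descent* repeatedly chooses a window and replaces the route there by a minimizer with the same end points. The choice of windows and the number of steps are arbitrary.

## 3 Above the Threshold: Local Optima Are Almost Global

Let $3/4<H<1$. In this section, constants do not depend on $\sigma$, $n$, or $k$. We take $\sigma$ small, and $o(1)$ refers to $\sigma\to0$.

We shall see that layer $k$ is a small perturbation over distances $\ell_k$, where
$$r_*=\sigma^{4/3},\quad \ell_k=\min\{1,\sqrt{r_k/r_*}\},\quad v_k=\frac{r_k}{\ell_k},\quad L_k=k+\log\frac1\sigma,\quad \varepsilon_k=L_k\sigma r_k^{H-3/2}\ell_k^{3/2}.$$
The quotient $\varepsilon_k/L_k$ equals $\sigma^{4H/3-1}(r_k/r_*)^\theta$, with $\theta=H-3/2<0$ for $r_k\ge r_*$ and $\theta=H-3/4>0$ otherwise. Together with $\ell_k\ge r_k$, this gives
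$$\sum_k\varepsilon_k=o(1),\qquad \sigma r_k^{H-1}\ell_k\le\varepsilon_k,\qquad \sigma r_k^H\le\varepsilon_kv_k. \tag{5}$$
The sequences $\ell_k$, $v_k$, and $v_k/\ell_k=\max\{r_k,r_*\}$ are nonincreasing, and $r_k\le v_k\le\sqrt{r_k}$.

Let $C_*=3+2\sup\mu_p$. Call $(y,p)$ and $(\hat y,\hat p)$ *$k$-close* if $|y-\hat y|\le C_*r_k$ and $|p-\hat p|\le C_*v_k$. Suppose that two $k$-close extremals have bounded momenta and that their winds contain the same layers below $k$. By (4) and (5), the winds along them differ by $O(\varepsilon_kv_k)$. Their slopes and their coefficients $A$ therefore differ by $O(v_k)$.

Put $P_n=1+C_*\sum_{j>n}v_j$ and $P=P_{-1}=O(1)$. A *reference curve of level $k$* is a $(k-1)$-extremal whose initial data $(x,y,p)$ lie in a grid of mesh $\sigma r_k^2$ in $[0,1]\times[-P,P]^2$. It is followed for a length $2\ell_k$, or until $|y|$ or $|p|$ reaches $P+1$. These curves are independent of layer $k$.

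▶ **Lemma 2.** *With probability at least $1-\sigma$, the following holds for all $k$. Let $(\bar y,\bar p)$ be a reference curve of level $k$ on an interval $J$ with $|J|\le\ell_k$, and let $\bar A$ be its coefficient in (2). If functions $z$ and $a$ satisfy $|z-\bar y|\le2C_*r_k$ and $|z'-\bar y'|+|a-\bar A|=O(v_k)$ on $J$, then*
$$\int_Ja\cdot\partial_y^iw_k(x,z)\,dx=O(\varepsilon_kv_kr_k^{1-i}),\qquad i=1,2.$$

**Proof.** For $i=1,2,3$ and $|s|\le2C_*r_k$, let
$$B_i(x,s)=\int^x\bar A(t)\cdot\partial_y^iw_k(t,\bar y(t)+s)\,dt,$$
integrated from the start of the reference curve. Given the coarser layers, this is a sum of $O(\ell_k/r_k)$ independent centered terms, one per column, each of size $O(\sigma r_k^{H+1-i})$. Hence $|B_i|\le\varepsilon_kv_kr_k^{1-i}$ except with probability $2e^{-cL_k^2}$.

There are $e^{O(L_k)}$ reference curves. By (4), it suffices to check $e^{O(L_k)}$ values of $(x,s)$ to obtain twice this bound for all values. The total failure probability is at most $\sum_ke^{CL_k-cL_k^2}\le\sigma$.

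By (5), replacing $a$ by $\bar A$ changes the integral by an admissible amount. With $s(x)=z(x)-\bar y(x)$, the integrand becomes
$$\tfrac{d}{dx}B_i(x,s(x))-B_{i+1}(x,s(x))\,s'(x).$$
Since $\int_J|s'|=O(r_k)$, the claim follows. ◀

We work on this event for the rest of the section. Suppose that an extremal is $j$-close to some reference curve of level $j$ on every interval of length at most $\ell_j$. Splitting an interval into such pieces and using the monotonicity of $v_j/\ell_j$, we obtain
$$|I_j(J)|\le C\varepsilon_jv_k\qquad\text{for }k\le j\text{ and }|J|\le\ell_k. \tag{6}$$

▶ **Lemma 3.** *Let $(y,p)$ and $(\hat y,\hat p)$ be extremals, with momenta bounded by $P+1$, of two cascades that contain the same layers below $k$. Let them be $k$-close on $J$, where $|J|\le\ell_k$. Assume that*

1. *for each of these layers $j<k$, the curve $(\hat y,\hat p)$ is $j$-close on $J$ to a reference curve of level $j$;*
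2. *for both extremals, all layers $j\ge k$ satisfy (6) on the subintervals of $J$.*

*Then $D=p-\hat p$ has oscillation $o(v_k)$ on $J$. Moreover, $Y=y-\hat y$ satisfies $Y'=b(x)D+o(v_k)$ with $\inf\mu_p\le b\le\sup\mu_p$.*

**Proof.** The second statement follows from (2), because the winds along the two curves differ by $o(v_k)$.

The layers $j\ge k$ contribute $o(v_k)$ to the change of $D$, by (5) and (6). A layer $j<k$ contributes
$$\int(A-\hat A)\cdot\partial_yw_j(x,y)\,dx+\int Y\Phi'\,dx,\qquad \Phi'=\int_0^1\hat A\cdot\partial_y^2w_j(x,\hat y+\theta Y)\,d\theta,$$
where $\Phi$ vanishes at the left end of $J$. The first integral is $O(v_k\sigma r_j^{H-1}\ell_k)=O(\varepsilon_jv_k)$.

Lemma 2 applies at level $j$ to each curve $\hat y+\theta Y$ and gives $\Phi=O(\varepsilon_j/\ell_j)=O(\varepsilon_j/\ell_k)$. As $\sup|Y|+\int|Y'|=O(r_k)$, integration by parts bounds the second integral by $O(\varepsilon_jv_k)$ as well. Summing over $j$ completes the proof. ◀

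▶ **Lemma 4.** *Let $(y,p)$ be an $n$-extremal on $J\subset[0,1]$ with $|y|,|p|\le P_n$. If $k\le n$ and $|J|\le\ell_k$, then it is $k$-close on $J$ to a reference curve of level $k$.*

**Proof.** We use induction on $n$ and, for fixed $n$, downward induction on $k$. The grid is fine enough to provide a reference curve $(\hat y,\hat p)$ of level $k$ with $|Y|\le r_k$ and $|D|\le v_k$ at the left end of $J$. Let $J'$ be the maximal initial part of $J$ on which the two curves are $k$-close.

On $J'$, the reference curve is a $(k-1)$-extremal bounded by $P_n+C_*v_k\le P_{k-1}$. The outer induction gives the first assumption of Lemma 3. The second holds for $j=k$ by Lemma 2 and for $j>k$ by the inner induction.

Thus $|D|\le2v_k$ and $|Y|\le(1+2\sup\mu_p+o(1))r_k$ on $J'$. Both bounds are strictly better than $k$-closeness, so $J'=J$. ◀

▶ **Theorem 5.** *Let $3/4<H<1$ and let $\sigma$ be sufficiently small. With probability at least $1-\sigma$, the following holds for all $n$. If $\hat y$ is a global minimizer of $T_n$, then every extremal $y\in X$ with $|y|\le1$, and in particular every such local minimizer, satisfies*
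$$\|y-\hat y\|_{C^1}\le\sigma^{4/3},\qquad T_n(y)-T_n(\hat y)\le C\sigma^{1+4H/3}=o(\sigma^2).$$

**Proof.** Comparison with the straight route gives $|\hat y|\le1$.

At some point $y'=0$, and there $p=O(\sigma)$. On the maximal interval around this point where $|p|\le1$, Lemmas 2 and 4 bound the change of momentum by
$$C\sum_k\varepsilon_k\max\{r_k,r_*\}\le C\sigma\sum_kL_kr_k^{H-1/2}+Cr_*\le C\sigma\log(1/\sigma).$$
Hence $p$ and $y'$ are $O(\sigma\log(1/\sigma))$ on all of $[0,1]$. The same holds for $\hat y$.

Let $S=\max(\|Y\|_{C^1},\|D\|_\infty)$. We may assume $S>0$ and choose $k$ with $r_k/2<S\le r_k$. Suppose that $r_k\ge r_*$. Then $\ell_k=1$ and $v_k=r_k$, and Lemma 4 shows that Lemma 3 applies on $[0,1]$. Since $\int_0^1Y'=0$, it yields $D=o(r_k)$ and then $S=o(r_k)$, a contradiction. Therefore $S<r_*$.

Finally, (4) and $f_m(w,m)=O(|w|+|m|)$ give
$$T_n(y)-T_n(\hat y)\le C\sigma S^H+C\sigma\log(1/\sigma)S\le C\sigma^{1+4H/3}.\qquad◀$$

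For comparison, a smooth wind of strength $\sigma$ typically bends the optimal route by order $\sigma$, which saves time of order $\sigma^2$ over the straight route.

## 4 Below the Threshold: Local Optima Are Everywhere

Now fix $0<H<3/4$ and $\sigma$. Constants may depend on both. We take $n$ large, and $o(1)$ refers to $n\to\infty$. Write $w=W_n$ and
$$\rho=r_n,\qquad \ell=\rho^{1-2H/3},\qquad v=\rho/\ell=\rho^{2H/3},\qquad \kappa=v/\ell=\rho^{4H/3-1}.$$
The curvature $\kappa$ tends to infinity. We will often use
$$\ell\le\sqrt\rho,\qquad \rho^{H-1}\ell=\rho^{H/3},\qquad \rho^{2H-1}\ell=v^2,\qquad \rho^H=o(v). \tag{7}$$

Let $P_0$ bound $|f_m(w,m)|$ for $|m|\le2$. In Section 4.1 all momenta are bounded by $P_0+2$, so all slopes are bounded by a constant $\bar m$.

A continuous chain of extremals whose momentum only jumps *down* cannot be crossed from below by local descent. Our aim is to make such a chain bend *up*.

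### 4.1 Steering by Selection

Let $\mathcal F_x$ be generated by the columns, in all layers, whose left edge is less than $x$. It determines the wind up to abscissa $x$.

Consider a column $Q$ of layer $k$ with left edge $a$ and width $r=r_k$, and an $\mathcal F_a$-measurable state $(y,p)$. Put $w_a=w(a,y)$ and $m=\mu(w_a,p)$. The impulse along the tangent line is
$$Z_Q=A(w_a,p)\cdot\int_0^r\partial_yw_k(a+s,y+ms)\,ds.$$

▶ **Lemma 6.**

1. *Given $\mathcal F_a$, the variable $Z_Q$ is centered and bounded by $Cr^H$. For two states whose heights differ by at least $(2\bar m+1)r$, the difference of the two variables has variance at least $cr^{2H}$.*
2. *Let $(y,p)$ solve (2) across $Q$, except for $N\le2+r/\ell$ jumps of size $O(\rho)$ in $y$ and $O(v)$ in $p$. If $|\sum_jI_j|\le\omega$ on all subintervals, then*
$$|I_k([a,a+r])-Z_Q|\le Cr^H\big(\omega+r^H+Nv+N\rho/r\big).$$

**Proof.** Let $\Psi(d)$ be the integral of $\psi$ along a line at signed distance $d$ from the origin. It has compact support and is not identically zero, so $\Psi''\not\equiv0$. The integral of $V$ along such a line is parallel to the line and has modulus $|\Psi'(d)|$.

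By (3), a vortex at rescaled distance $d$ therefore contributes $\pm\sigma r^Hf_0^2|e|^{-3}\Psi''(d)$ to $Z_Q$, with its own fair sign. Averaging over the vertical shift gives the variance $\sigma^2r^{2H}f_0^4|e|^{-5}\int(\Psi'')^2$. Two lines separated as stated share no vortex, so their variances add.

For the second part, $N\rho=O(r)$ and (4) show that $w$ varies by $O(r^H)$ along the path. Hence $A$ and $y'$ vary by $O(\omega+r^H+Nv)$. The distance from the tangent line is $O(r(\omega+r^H+Nv)+N\rho)$. The bounds on $Dw_k$ and $D^2w_k$ give the claim. ◀

The next lemma shows that lowering the momentum often leads to a higher momentum shortly afterwards.

▶ **Lemma 7.** *There are constants $B,K\ge10$ with the following property. Let $u=Bv$, and let $\Lambda$ be the power of two in $[K\ell,2K\ell)$. Let $a\in\Lambda\mathbb Z$, and let $(y,p)$ be $\mathcal F_a$-measurable with $|p|\le P_0+1$. Start extremals $(y_1,p_1)$ and $(y_2,p_2)$ at $a$ from $(y,p)$ and $(y,p-u)$.*

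*Then there are a stopping time $\tau\in\rho\mathbb Z\cap(a,a+\Lambda)$ and an event in $\mathcal F_\tau$, called success, of conditional probability at least $1/4$ given $\mathcal F_a$, on which*
$$p_2(\tau)-p_1(\tau)\ge\rho/\Lambda.$$
*Moreover, $p_2-p_1=O(v)$ and $y_2-y_1=O(\rho)$ on $[a,\tau]$.*

**Proof.** We condition on $\mathcal F_a$. By (4) and (7), both momenta change by $o(1)$ over a length $\Lambda$. Put $D=p_2-p_1$, $Y=y_2-y_1$, and $u'=\rho/\Lambda\le v/K$.

Let $\tau$ be the first point of $\rho\mathbb Z$ at which $D\notin(-2u,u')$, capped at $a+\Lambda-\rho$. Success means $D(\tau)\ge u'$. Between grid points, $D$ changes by $O(\rho^H)=o(v)$. Hence $-3u\le D\le u'+o(v)$ up to $\tau$.

By (2), $Y'=b_0Y+b_1D$ with $|b_0|\le C\rho^{H-1}$ and $c\le b_1\le C$. Thus $\tilde Y=Y\exp(-\int_a^xb_0)=(1+o(1))Y$ satisfies
$$\tilde Y'=\tilde bD,\qquad C_0^{-1}\le\tilde b\le C_0, \tag{8}$$
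with $C_0$ independent of $B$ and $K$. In particular, $|Y|\le4C_0u(x-a)=O(\rho)$ up to $\tau$.

*Martingale approximation.* For grid points $x$, let $\mathcal M(x)$ be $-u$ plus the sum of $Z_Q^{(2)}-Z_Q^{(1)}$ over all columns of width at most $\Lambda$ with left edge in $[a,x)$. The superscript indicates the extremal. Then $\mathcal M$ is a martingale.

While $|Y|\le C_2\rho$ and $|D|\le3u$, the integrands of the two impulses in a layer of width $r$ differ by at most
$$C(r^{H-2}\rho+r^{H-1}u), \tag{9}$$
where $C$ depends on $B$ and $K$ only through $C_2$. Also $|Z_Q^{(2)}-Z_Q^{(1)}|$ is at most $r$ times this bound.

There are three contributions to $D-\mathcal M$. By (9), the layers with $r>\Lambda$ contribute $O(\Lambda^Hv)$, and the unfinished columns of the other layers contribute $O(\rho^H+\Lambda^Hv)$. To the finished columns we apply Lemma 6 with $N=0$ and $\omega=C\rho^{H-1}r$. Their total error is
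$$O\Big(\sum_{r\le\Lambda}\Lambda r^H\rho^{H-1}\Big)=O(\rho^{H/3}\Lambda^H)=O(\rho^{5H/6}).$$
Hence $D=\mathcal M+o(v)$ up to $\tau$.

*Separation.* Let $C_1=2C_0(2C_0+4\bar m+2)$, and let $t_1$ be $C_1\rho/u$ rounded up to $\rho\mathbb Z$. Up to $\tau\wedge(a+t_1)$, the bound (9) holds with $C$ independent of $B$ and $K$. Summing over the columns, the variance of $\mathcal M$ at that time is at most
$$Ct_1\rho^{2H-1}+o(v^2)\le(CB^{-3}+o(1))u^2.$$
Fix $B$ large. By Doob's inequality, with probability at least $0.95$ we have $\tau>a+t_1$ and $D\le-u/2$ on $[a,a+t_1]$.

On this event, (8) gives $\tilde Y(a+t_1)\le-C_1\rho/(2C_0)$. From then until $\tau$, the function $\tilde Y$ increases by at most $2C_0u'\Lambda=2C_0\rho$. So $|Y|\ge(2\bar m+1)\rho$ on $[a+t_1,\tau]$.

*Exit.* During this period each increment of $\mathcal M$ has conditional variance at least $c\rho^{2H}$, by Lemma 6 and the independence of the layers. If $D$ does not exit, these variances add up to at least $c'Kv^2$. Their expected sum is $\mathbb E(\mathcal M(\tau)+u)^2\le9B^2v^2$. For $K$ large, $D$ therefore exits with probability at least $0.9$.

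Let $q$ be the probability of exit at the lower end. Optional stopping gives $-u\le-2uq+u'+o(v)$, so $q\le0.6$. Success thus has probability at least $0.3$. ◀

Algorithm 1 turns this into a feedback rule. It is a device for the proof and may inspect the wind ahead.

**Algorithm 1** Construction of a chain of extremals that tracks a momentum $p^*$.

> **Data:** start $a_0\in\Lambda\mathbb Z$, height $y$, target $p^*$
> $p\leftarrow p^*(a_0)$;
> **for** $a=a_0,\ a_0+\Lambda,\ \dots$ **do**
>   **if** $|p|>P_0+1$ **then** abort;
>   **if** $p\ge p^*(a)$ **then** $p\leftarrow p-v$;
>   **else if** the trial of Lemma 7 from $(y,p)$ succeeds **then** $p\leftarrow p-u$;
>   follow the extremal from $(y,p)$ up to $a+\Lambda$;
> **end**

Put $\lambda=\kappa^{-1/4}$, $\delta=\lambda^{H/2}$, and $M=\delta/\lambda$. Then $\rho^{1/4}\le\lambda=o(1)$ and $M=o(\kappa)$.

▶ **Lemma 8.** *Fix $x_*$, $y_*$, and $|m_*|\le1$, and let $\pi(x)=y_*+m_*(x-x_*)+M(x-x_*)^2$. With probability at least $1-e^{-cn^2}$, there is a continuous chain $\zeta$ of extremals on $[x_*-\lambda,x_*+\lambda]$ whose momentum jumps only downwards and only at points of $\Lambda\mathbb Z$, and which satisfies*
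$$|\zeta'-\pi'|\le C\delta^2,\qquad|\zeta-\pi|\le C\delta^2\lambda.$$

We call $\zeta$ a *cup*.

**Proof.** Let $a_0$ be $x_*-\lambda$ rounded down to $\Lambda\mathbb Z$. Put $w_*=w(a_0,\pi(a_0))$ and $p^*=f_m(w_*,\pi')$. This target is bounded by $P_0$ and has Lipschitz constant $O(M)=o(\kappa)$. Let $\zeta$ be the output of Algorithm 1 from height $\pi(a_0)$, run until it passes $x_*+\lambda$ or aborts.

We analyze an adapted version $(y,p)$ of this output. In a successful trial it follows the first extremal until $\tau$ and then jumps to the second. Otherwise it coincides with $\zeta$. The two versions agree at the end of each step, and their momenta always differ by $O(v)$.

Each step contains at most one jump, of size $O(\rho)$ in $y$ and $O(v)$ in $p$. If $p\ge p^*$ at the start of the step, the momentum jumps by $-v$. Otherwise its jump has conditional mean at least $\rho/(4\Lambda)\ge cv$.

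By the Hoeffding–Azuma inequality and a union bound, both of the following hold with probability at least $1-e^{-cn^2}$:

- In each layer, every sum of $N$ consecutive variables $Z_Q$ is at most $nr^H\sqrt N$ in modulus.
- The total jump in any $N$ consecutive steps differs from the sum of its conditional means by at most $nv\sqrt N$.

*The impulses are small.* Let $\omega(t)$ be the supremum of $|\sum_kI_k(J)|$ over intervals of the run with $|J|\le t$. Let $r$ and $t$ range over the powers of two in $[\rho,6\lambda]$, and put
$$\Theta(t)=\rho^{H-1/2}t^{1/2}+t^H,\qquad G=\sum_rr^{H-1}\big(\omega(r)+r^H\big).$$

On an interval of length at most $t$, incomplete columns and layers wider than $t$ contribute $O(t^H)$. The variables $Z_Q$ contribute $O(n^2\Theta(t))$. The jump terms in Lemma 6 add up to
$$O\big((2+t/\ell)(t^Hv+\rho^H)\big)=O(t^H)+o(\kappa)t,$$
and its other error terms to $O(tG)$. Therefore
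$$\omega(t)+t^H\le Cn^2\Theta(t)+o(\kappa)t+CtG.$$

Multiply by $t^{H-1}$ and sum over $t$. Since $t^{H-1}\Theta(t)\le2\max(1,\rho^{2H-1})$, we obtain
$$G\le Cn^3\max(1,\rho^{2H-1})+o(\kappa)+C\lambda^HG.$$
The first term is $o(\kappa)$ because $0<H<3/4$. Hence $G=o(\kappa)$. After rounding up to a power of two, every length $t\ge\rho$ within the run satisfies
$$\omega(t)\le Cn^2\Theta(t)+o(\kappa)t. \tag{10}$$

*Tracking.* One step changes $p-p^*$ by $O(\rho^{H/3})$. Consider consecutive steps of total length $t$ that all start with $p<p^*$, or all with $p\ge p^*$. Their jumps push $p$ in the restoring direction by at least $c\kappa t-Cn\Theta(t)$. Applying this and (10) from the most recent change of sign gives
$$|p-p^*|\le C\rho^{H/3}+\sup_{t\ge0}\big(Cn^2\Theta(t)-\tfrac c2\kappa t\big)\le n^C\big(\rho^{H/3}+\kappa^{-H/(1-H)}\big)=o(\lambda^H).$$

In particular, the algorithm does not abort. The wind along $\zeta$ is $w_*+O(\lambda^H)$, so (2) gives $|\zeta'-\pi'|\le C\lambda^H=C\delta^2$. Integration completes the proof. ◀

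### 4.2 From Cups to Local Minimizers

▶ **Lemma 9.** *Let $\zeta$ be an extremal with bounded momentum on a window $J$. Any other extremal meets $\zeta$ at most once in $J$, and does so transversally.*

**Proof.** Transversality follows from uniqueness for (2). Suppose that there are two meeting points. Then the slopes agree somewhere between them. As $|p'|\le C\rho^{H-1}(1+|p|)$ and $\rho^{H-1}|J|=o(1)$, both momenta are bounded on $J$.

The differences $Y$ and $D$ therefore satisfy an equation of the form (8), so $|Y|\le C|J|\sup|D|$. By (2) and (4), the oscillation of $D$ is at most
$$C\big(\rho^{H-2}|J|^2+\rho^{H-1}|J|\big)\sup|D|=o(\sup|D|).$$
Thus $D$ has no zero and $\tilde Y$ is strictly monotone, a contradiction. ◀

▶ **Theorem 10.** *Let $0<H<3/4$, let $\sigma$ be as in Definition 1, and put $\alpha=H(3-4H)/48$ and $\rho=2^{-n}$. For all large $n$, with probability at least $1-e^{-cn^2}$, both of the following hold.*

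1. *For every $g\in X\cap C^2$ with $|g'|\le1$ and $|g''|\le\rho^{-\alpha}$, there is a local minimizer $y$ of $T_n$ with $\|y-g\|_{C^1}\le\rho^\alpha$.*
2. *For every $y_0\in X$ with $|y_0'|\le1$, every local descent from $y_0$ stays within uniform distance $\rho^\alpha$ of $y_0$ forever.*

*The routes $g$ and $y_0$ may depend on the wind.*

**Proof.** Note that $\rho^\alpha=\sqrt\delta$ and $\rho^{-\alpha}\le M$. By a union bound, we may assume that cups exist for all $(x_*,y_*,m_*)\in(\rho\mathbb Z)^3$ in $[0,1]\times[-3,3]\times[-1,1]$. The rest of the proof is deterministic.

*Barriers.* Let $g\in C^2[0,1]$ satisfy $|g|\le2$, $|g'|\le1$, and $|g''|\le M$. Put $d=M\lambda^2=\delta\lambda$. For each grid point $x_*$, choose a cup $\zeta$ with $y_*$ within $\rho$ of $g(x_*)+d/8$ and $m_*$ within $\rho$ of $g'(x_*)$. On the part of its domain in $[0,1]$,
$$\zeta-g=d/8+\theta(x)M(x-x_*)^2+o(d),\qquad \tfrac12\le\theta\le\tfrac32.$$
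This is always positive. It is less than $d/4$ for $|x-x_*|\le\rho$, and greater than $d/4$ for $|x-x_*|\ge3\lambda/4$.

Let $\beta^+$ be the pointwise minimum of the chosen cups. On any window, only cups whose domain contains the window can attain this minimum. Hence $\beta^+$ is continuous, and
$$g<\beta^+\le g+d/4,\qquad|(\beta^+)'-g'|\le C\delta. \tag{11}$$

A cup has at most one corner in a window, and that corner is concave. By Lemma 9, the cup is there the minimum of its two extended arcs. So on each window, $\beta^+$ is a minimum of finitely many extremals. Again by Lemma 9, an extremal on the window whose end values do not exceed $\beta^+$ stays at or below $\beta^+$. If it touches $\beta^+$ at an interior point, it coincides with $\beta^+$ on the window.

The model is symmetric under $y\mapsto-y$. At the price of doubling the failure probability, we also obtain a lower barrier $\beta^-<g$ with the mirrored properties.

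*Proof of 2.* Extend $y_0$ by zero and mollify it to obtain $g$ with $|g'|\le1$, $|g''|\le M$, and $|g-y_0|\le C/M$. Take the upper barrier for $g+C/M$ and the lower barrier for $g-C/M$. Each step of a local descent inserts an extremal on a window, so it preserves the region between the barriers. This region has width $O(1/M+d)=o(\rho^\alpha)$.

*Proof of 1.* By the direct method, $T_n$ has a minimizer $y$ among the routes with $\beta^-\le y\le\beta^+$. On every window, an unconstrained minimizer with the same ends stays between the barriers. So $y$ minimizes without constraint on every window and is an extremal.

Its contact set with $\beta^+$ is open and closed in $(0,1)$. Since $y<\beta^+$ at both ends, this set is empty. The same holds for $\beta^-$. Hence $y$ is a local minimizer, and $|y-g|\le d/4$.

It remains to bound the slope. Let $J$ be a dyadic interval with $|J|\le\lambda$, and suppose that the chord of $y$ over $J$ has slope $|m_J|\le2$. Between the barriers over $J$, the wind is within $C\lambda^H=C\delta^2$ of a constant $w_J$.

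Truncate the chord at the barriers. On each maximal interval where a barrier replaces the chord, that barrier has mean slope $m_J$. By (11) and $|g''|\le M$, its slope oscillates by $O(\delta)$ on $J$. The truncated chord therefore has slope $m_J+O(\delta)$ everywhere, with mean $m_J$. Its cost is at most $|J|(f(w_J,m_J)+C\delta^2)$.

By uniform convexity, the cost of $y$ on $J$ is at least
$$|J|f(w_J,m_J)+c\int_J|y'-m_J|^2-C\delta^2\int_J(1+|y'|).$$
Minimality gives $\int_J|y'-m_J|^2\le C\delta^2|J|$. Thus the chord slopes over the two halves of $J$ are $m_J+O(\delta)$.

For $\lambda/2<|J|\le\lambda$, we have $m_J=g'+O(\delta)$ on $J$. At most $n$ halvings lead to intervals of length $\rho$, and all chord slopes on the way are $g'+O(n\delta)$. On an interval of length $\rho$, the slope of $y$ oscillates by $O(\rho^H)$, by (2) and (4). Hence $|y'-g'|\le Cn\delta\le\rho^\alpha$. ◀

▶ **Corollary 11.** *Under the assumptions of Theorem 10, the following hold almost surely.*

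1. *For all large $n$, $T_n$ has at least $2^{\lfloor2^{\alpha n}\rfloor}$ local minimizers.*
2. *Every $y_0\in X$ with $|y_0'|\le1$ is the $H^1$-limit of local minimizers $y_n$ of $T_n$. In particular, there are local minimizers with $|y_n|\le1$ and $\liminf T_n(y_n)/\min T_n\ge\sqrt2-C\sigma$, where $C$ depends only on $H$ and $\psi$.*
3. *For every such $y_0$, the largest decrease of $T_n$ that a local descent from $y_0$ can achieve tends to zero.*

**Proof.** By the Borel–Cantelli lemma, the conclusions of Theorem 10 hold for all large $n$.

For the first claim, fix a nonzero smooth $\varphi$ supported in $(0,1)$ with $|\varphi'|,|\varphi''|\le1$. Consider the sums of subsets of $\lfloor\rho^{-\alpha}\rfloor$ disjoint translates of $\rho^\alpha\varphi(x/\rho^\alpha)$. They are admissible targets, and their mutual $C^1$-distances exceed $2\rho^\alpha$.

The second claim follows by smooth approximation and a diagonal argument. For the ratio, take $y_0=\min(x,1-x)$, which has length $\sqrt2$.

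For the third claim, let $z_n$ be any iterate of a descent for $T_n$. The $z_n$ are bounded in $H^1$ and converge uniformly to $y_0$, hence also weakly in $H^1$. The winds $W_n$ converge uniformly to a continuous wind, whose functional $T_\infty$ is weakly lower semicontinuous. Since $T_n\to T_\infty$ uniformly on bounded sets, we get $\liminf(T_n(z_n)-T_n(y_0))\ge0$. ◀

## 5 Conclusion

In random vortex cascades, the value of local optimality changes at the Hölder exponent $3/4$. Above it, in weak winds, any extremal that joins the two airports within the strip $|y|\le1$ is almost globally optimal at every resolution. Below it, local optimality excludes asymptotically no route of slope at most one. In a discrete-continuous method with a fixed graph and refinement by short windows, the gain from refining such a route then vanishes as the wind is resolved. The error bound for the graph stage is unaffected.

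The results are asymptotic, the wind model is idealized, and the exponent $\alpha$ has not been optimized. The critical case $H=3/4$ remains open. The density of local minima is a property of the problem itself, whereas the freezing statement covers only descent by windows. Methods that take long steps, or that add the layers one at a time, may avoid the barriers, and their analysis is a natural next step.
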